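# A Feedback Riccati Transformation for Decentralized Approximation of the Viability Kernel Under Symmetric Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The viability kernel of a linear time-invariant (LTI) system can be under-approximated by splitting the system into a controlled upper subsystem and a lower subsystem that treats the upper one as a disturbance. We ask how much the best such split loses when feedback from the lower state is allowed. We consider stabilizable systems, origin-symmetric convex constraints and an infinite horizon. Under a parity condition on the dimensions, $m$ states can be split off so that the decentralized set, dilated by any prescribed factor above $(2m+1)^2$, contains the true kernel. This factor is independent of the order of the system, its eigenvalues and the shape of the constraints. If the input set is sufficiently large and $m$ is at most the number of states minus the number of independent inputs, the lower subsystem can be given a null input matrix. For that structure the constant $(2m+1)^2$ is sharp. For arbitrary symmetric convex input bounds the same factor holds if the lower subsystem also treats the input as a disturbance, and growth at least linear in $m$ is unavoidable. The transformation comes from a Riccati equation whose weight and invariant subspace are selected together by the Lefschetz fixed-point theorem.

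## 1 Introduction

A safety-critical system must keep its state inside a prescribed envelope using the inputs available to it. The initial states from which this is possible form the *viability kernel* [3]. Grid-based algorithms approximate this set and its safety-preserving controls, but their cost is exponential in the number of states. Each state removed from the grid therefore gives a substantial saving.

Kaynama and Oishi [1] remove states by a change of coordinates. Their modified Riccati transformation turns an LTI system into a cascade whose lower subsystem has no input. A viability kernel is computed for the upper subsystem, and an invariance kernel for the lower one. The product of the two sets lies inside the true kernel. The transformation exists under norm conditions that favor two-time-scale systems, and quantifying the resulting error is left open in [1].

We study the limits of this architecture: *if the transformation is chosen as well as possible, what does it cost to split off $m$ states?* We measure the cost by the dilation that the decentralized set needs in order to cover the infinite-horizon kernel. With coordinate changes alone the cost is already infinite for the double integrator (Section 3), so we also allow linear feedback from the lower state. The upper controller remains an arbitrary safety-preserving law.

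For stabilizable systems with $n$ states, $p$ inputs and symmetric convex constraints, we obtain two results.

1. Suppose the input matrix has rank $p$, $m\le n-p$, and $m(n-p-m)$ is even. If the input is unconstrained or its bound is sufficiently large, the cascade structure of [1] can be imposed with any loss above $(2m+1)^2$ (Theorem 1). No smaller constant is valid (Theorem 3).
2. Suppose the input bound is arbitrary, $m<n$, and $m(n-m)$ is even. The same guarantee holds if the input may enter the lower subsystem as a disturbance (Theorem 2). This relaxation cannot be avoided (Proposition 1), and the loss can still exceed $m$ (Proposition 4).

Neither guarantee needs a separation of time scales, and neither deteriorates as $n$ grows.

### 1.1 Related Work

The closest work is [1], which builds on the block-diagonalizing transformation of [8], together with the Schur-based decomposition [2]. Other reductions use projections [4], self-contained subsystems [5], separable invariant sets [6], or distributed computation over subsystems [7]. These give sound approximations, or exact results for systems that already have a suitable structure. We know of no earlier guarantee for general LTI systems whose factor depends only on the number of states removed.

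Several of our ingredients are classical.

- Combining linear feedback with tightened constraints is standard in tube-based predictive control [9].
- Section 4.1 is a state-space form of the factorization of a lossless system along an invariant subspace; cf. [10].
- Lemma 3 is a special case of the known bound on peak gain by Hankel singular values [11, 12]. Widely separated poles are the familiar extremal configuration for such bounds.
- Adapting a Euclidean structure to an $m$-dimensional subspace, so that the ambient dimension disappears, is the idea behind the Kadec–Snobar theorem [13] and Lewis's change of density [14].

The last idea cannot be applied directly here. The subspace must be invariant under an optimal closed loop, and that closed loop depends on the Euclidean structure. We resolve this circularity by extending the classical Lefschetz argument for the existence of eigenvectors (Proposition 2).

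## 2 Problem Statement

Consider
$$\dot x=Ax+Bu,\qquad x(t)\in\mathcal K\subset\mathbb R^n,\quad u(t)\in\mathcal U\subseteq\mathbb R^p,\tag{1}$$
with $p\ge1$ and measurable, locally bounded inputs. A *symmetric body* is a compact convex set that has nonempty interior and is symmetric about the origin.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $\mathcal K$ is a symmetric body, and $\mathcal U$ is a symmetric body or $\mathbb R^p$.

**Definition 1 (Viability Kernel).** $\operatorname{Viab}(\mathcal K,\mathcal U)$ is the set of initial states from which some $\mathcal U$-valued input keeps $x(t)\in\mathcal K$ for all $t\ge0$.

**Definition 2 (Split).** Let $1\le m<n$. A *split of order $m$* consists of a nonsingular matrix $T=[T_1\;T_2]$ with $T_2\in\mathbb R^{n\times m}$, a gain $F$, and sets $\mathcal K_1,\mathcal K_2,\mathcal U_1$ with two properties. First, the substitution $x=T_1z_1+T_2z_2$, $u=v+Fz_2$ turns (1) into
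$$\dot z_1=A_1z_1+B_1v,\qquad \dot z_2=A_2z_2+\Delta z_1+B_2v.\tag{2}$$
Second,
$$T_1\mathcal K_1+T_2\mathcal K_2\subseteq\mathcal K,\qquad \mathcal U_1+F\mathcal K_2\subseteq\mathcal U.\tag{3}$$
Following [1], we call the split *ETUC* (externally trivially uncontrollable) if $B_2=0$.

The form (2) holds exactly when
$$AT_2+BF=T_2A_2.\tag{4}$$
The modified Riccati transformation of [1] produces ETUC splits with $F=0$.

**Definition 3 (Decentralized Kernel and Loss).** Given a split, let $\mathcal V:=\operatorname{Viab}(\mathcal K_1,\mathcal U_1)$ be the kernel of the upper subsystem. Let $\mathcal I$ be the set of initial states from which the lower subsystem stays in $\mathcal K_2$ for all measurable, locally bounded disturbances $(z_1(t),v(t))\in\mathcal V\times\mathcal U_1$. The *decentralized kernel* is
$$\mathcal D:=T(\mathcal V\times\mathcal I).$$
The *loss* of the split is the infimum of all $\lambda>0$ such that $\operatorname{Viab}(\mathcal K,\mathcal U)\subseteq x_0+\lambda\mathcal D$ for some $x_0$. It is infinite if there is no such $\lambda$.

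Our upper bounds use $x_0=0$ and symmetric convex subsystem constraints. Our lower bounds allow any $x_0$ and sets of any shape.

**Problem 1 (Best Split).** Determine the smallest loss that splits of order $m$ can guarantee under Assumption 1.

### 2.1 Preliminaries

**Notation.** The Euclidean norm is $|\cdot|$ and its unit ball is $\mathcal B$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The Grassmannian of $m$-dimensional subspaces of $\mathbb R^q$ is $\mathrm{Gr}(m,q)$. We write $\kappa:=2m+1$.

We use three standard facts.

- **(F1)** For a stabilizable system and a quadratic cost that is positive definite jointly in state and input, the algebraic Riccati equation has a unique stabilizing solution. It is positive definite and depends continuously on the cost [15].
- **(F2)** A continuous self-map of a compact triangulable space has a fixed point if it is homotopic to the identity and the space has nonzero Euler characteristic [16, Theorem 2C.3].
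- **(F3)** If $m(q-m)$ is even, the Euler characteristic of $\mathrm{Gr}(m,q)$ is $\binom{\lfloor q/2\rfloor}{\lfloor m/2\rfloor}\neq0$. This follows by counting Schubert cells [17, §6].

## 3 Decentralized Viability Computation

### 3.1 What Every Split Satisfies

The first lemma is the argument of [1, Theorem 2] in our setting.

**Lemma 1 (Conservatism).** *Every split satisfies $\mathcal D\subseteq\operatorname{Viab}(\mathcal K,\mathcal U)$.*

*Proof.* From $z_1(0)\in\mathcal V$, choose a $\mathcal U_1$-valued input $v$ that keeps $z_1$ in $\mathcal K_1$ forever. Then $z_1(t)\in\mathcal V$ for all $t$. If also $z_2(0)\in\mathcal I$, then $z_2(t)\in\mathcal K_2$ for all $t$. Now apply (3). ∎

All of our lower bounds come from the next lemma.

**Lemma 2 (Necessary Condition).** *Suppose $\operatorname{Viab}(\mathcal K,\mathcal U)\subseteq x_0+\lambda\mathcal D$, and let $x=T_1z_1+T_2z_2$ belong to $\operatorname{Viab}(\mathcal K,\mathcal U)$. Then $T_2z_2\in\lambda\mathcal K$ and $Fz_2\in\lambda\mathcal U$. Moreover, if $|c^Tx'|\le1$ for all $x'\in\mathcal K$, then*
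$$|c^TT_1z_1|+\int_0^\infty|c^TT_2e^{A_2t}\Delta z_1|\,dt\le\lambda.\tag{5}$$

*Proof.* Both $x$ and $-x$ are viable. Hence there are $z_1^\pm\in\mathcal V$ and $z_2^\pm\in\mathcal I$ with $z_i^+-z_i^-=2z_i/\lambda$. By (3), $T_2(\mathcal K_2-\mathcal K_2)\subseteq2\mathcal K$ and $F(\mathcal K_2-\mathcal K_2)\subseteq2\mathcal U$. This gives the first two claims.

Fix $\tau>0$. Run the lower subsystem twice from $z_2^+$ with the same constant $v\in\mathcal U_1$. At each time, use the disturbance $z_1^+$ in one run and $z_1^-$ in the other. Switching according to the sign of the integrand gives terminal states $y^\pm\in\mathcal K_2$ with
$$c^TT_2(y^+-y^-)=\frac2\lambda\int_0^\tau|c^TT_2e^{A_2t}\Delta z_1|\,dt.$$
Pair $y^\pm$ with $z_1^\pm$ in the order that adds $\frac2\lambda|c^TT_1z_1|$ to this difference. By (3) the two resulting points lie in $\mathcal K$, so the total is at most $2$. Let $\tau\to\infty$. ∎

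### 3.2 Three Obstructions

The following examples explain the hypotheses of our main theorems.

**Proposition 1 (Obstructions).**

1. *Feedback. For the double integrator, every split with $F=0$ has infinite loss.*
2. *Parity. Let $m$ be odd. If $n$ is even, some stabilizable system has no split of order $m$. If $n-p$ is even and positive, some stabilizable system with $\operatorname{rank}B=p$ has no ETUC split of order $m$.*
3. *Small inputs. There is a controllable system with $n=3$, $p=1$ and $\mathcal K=\mathcal B$ such that, for $\mathcal U=[-\varepsilon,\varepsilon]$, the infimal loss of ETUC splits of order $2$ tends to infinity as $\varepsilon\to0$.*

*Proof.* 1) The matrix $A$ is nilpotent and nonzero, so $A_1=A_2=0$ and $\Delta\ne0$. The kernel has nonempty interior and thus contains a point with $z_1\ne0$. The integral in (5) then diverges for a suitable $c$.

2) Let $\bar A$ be Hurwitz with no real eigenvalue. Since $m$ is odd, $A_2$ has a real eigenvalue. For $A=\bar A$ and $B=0$ this contradicts (4).

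For the second claim take $\dot\xi=\bar A\xi$, $\dot\eta=u$. If $B_2=0$, then $\operatorname{im}B\subseteq\operatorname{im}T_1$, so the $\xi$-block $J$ of $T_2$ is injective. Equation (4) gives $\bar AJ=JA_2$, which is again impossible.

3) See the Appendix. ∎

## 4 The Riccati-Based Transformation

We treat both kinds of split through the equation
$$\tfrac{d}{dt}(Ew)=Gw,\qquad w(t)\in\mathcal Z\subset\mathbb R^d,\tag{6}$$
where $E\in\mathbb R^{q\times d}$ has rank $q<d$. A trajectory is a measurable function $w$ for which $Ew$ is locally absolutely continuous and the differential equation holds almost everywhere. There are two cases.

- **Case I** ($\operatorname{rank}B=p$). Take $w=x$, $q=n-p$, any $E$ with $\ker E=\operatorname{im}B$, $G=EA$ and $\mathcal Z=\mathcal K$.
- **Case II** ($\mathcal U$ compact). Take $w=(x,u)$, $q=n$, $E=[I\;0]$, $G=[A\;B]$ and $\mathcal Z=\mathcal K\times\mathcal U$.

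Write $\mathcal Z=\prod_i\mathcal Z_i$, with one factor in Case I and two in Case II. Blocks of vectors and matrices refer to this product. Throughout this section, $1\le m\le q$ and $m(q-m)$ is even.

### 4.1 The Transformation for a Given Weight

Equation (6) is a control system whose state is $Ew$ and whose input consists of the remaining $d-q$ coordinates of $w$. It is stabilizable if $sE-G$ has rank $q$ whenever $\operatorname{Re}s\ge0$. In Case II this is Assumption 1. In Case I, $c^*(sE-G)=0$ implies $c^*E\,[sI-A\;\;B]=0$, and hence $c=0$.

Let $Q\succ0$ and consider the cost $\int_0^\infty w^TQw\,dt$. By (F1) there are $X\succ0$ and $H\in\mathbb R^{d\times q}$, continuous in $Q$, such that
$$EH=I,\qquad (Q+E^TXG+G^TXE)H=0.\tag{7}$$
Here $w=H\xi$ is the optimal signal at state $\xi$. In state and input coordinates, the two block rows of the second equation are the Riccati equation and the formula for the optimal gain. The closed-loop matrix is $A_Q:=GH$.

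For any $\mathcal N\in\mathrm{Gr}(m,q)$, choose a basis matrix $J$ with $J^TXJ=I$, and define
$$W:=HJ,\qquad L:=J^TX,\qquad A_2:=LGW,\qquad C:=Q^{1/2}W.$$
Then $EW=J$ and $LEW=I$. Transposing (7) and multiplying by $J^T$ gives
$$W^TQ+LG+(GW)^TXE=0.\tag{8}$$
Multiplying (8) on the right by $W$ gives
$$A_2+A_2^T=-C^TC\prec0.\tag{9}$$
In particular, $A_2$ is Hurwitz for every $\mathcal N$.

If $\mathcal N$ is $A_Q$-invariant, then $GW=A_QJ=JA_2$. Together with (8), this yields
$$GW=EWA_2,\qquad LG=-A_2^TLE-C^TQ^{1/2}.\tag{10}$$

**Lemma 3 (Peak Gain; cf. [11, 12]).** *For every $Q\succ0$ and every $\mathcal N$,*
$$\int_0^\infty\|Ce^{A_2t}C^T\|_F\,dt=\int_0^\infty\|Ce^{A_2^Tt}C^T\|_F\,dt\le2m.$$

*Proof.* The two matrices are transposes of one another. By (9),
$$\tfrac{d}{dt}\|e^{A_2t}\|_F^2=-\|Ce^{A_2t}\|_F^2=-\|e^{A_2t}C^T\|_F^2.$$
Each of the last two squared norms therefore has integral $m$. Substituting $t=2s$ and applying Cauchy–Schwarz gives
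$$\int_0^\infty\|Ce^{A_2t}C^T\|_F\,dt\le2\int_0^\infty\|Ce^{A_2s}\|_F\,\|e^{A_2s}C^T\|_F\,ds\le2m.\qquad∎$$

### 4.2 Choosing the Weight and the Subspace

Lemma 3 controls signals in the norm defined by $Q$, but we need control in the norm defined by $\mathcal Z$. Comparing these norms on all of $\mathbb R^d$ can cost a factor $\sqrt d$. We avoid this by choosing a weight that is nearly the worst one for its own transformation.

Let $\mathcal Q_0$ be the set of block-diagonal $S\succeq0$ with $w^TSw\le1$ on $\mathcal Z$. It is compact and convex, and it contains $\delta I$ for some $\delta>0$. For $S\succeq0$ define
$$\Psi_{Q,\mathcal N}(S):=\int_0^\infty\Big(\|S^{1/2}We^{A_2^Tt}C^T\|_F+\kappa\,\|S^{1/2}We^{A_2t}C^T\|_F\Big)dt.$$
Replacing $J$ by $JO$ with $O$ orthogonal leaves $\Psi$ unchanged, so it is well defined.

Since $\|S^{1/2}Y\|_F=(\operatorname{tr}Y^TSY)^{1/2}$, the function $\Psi$ is concave, monotone and homogeneous of degree $1/2$ in $S$. It is also jointly continuous in $(Q,\mathcal N,S)$: locally $J$ can be chosen continuously, and (9) gives locally uniform exponential decay of the integrand. By Lemma 3,
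$$\Psi_{Q,\mathcal N}(Q)\le2m(1+\kappa)=\kappa^2-1.\tag{11}$$

**Proposition 2 (Self-Consistent Weight).** *For every $\lambda>\kappa^2$ there are a positive definite $Q\in\mathcal Q_0$ and an $A_Q$-invariant $\mathcal N\in\mathrm{Gr}(m,q)$ such that*
$$\Psi_{Q,\mathcal N}(S)\le\lambda-1\qquad\text{for all }S\in\mathcal Q_0.\tag{12}$$

*Proof.* Choose $\varepsilon\in(0,1)$ with $(\kappa^2-1)/\sqrt{1-\varepsilon}\le\lambda-1$. The set
$$\mathcal Q:=(1-\varepsilon)\mathcal Q_0+\varepsilon\delta I$$
is a compact convex subset of $\mathcal Q_0$ consisting of positive definite matrices. Define
$$\Phi(Q,\mathcal N):=\operatorname*{arg\,max}_{S\in\mathcal Q}\big\{\Psi_{Q,\mathcal N}(S)-\|S-Q\|_F^2\big\}.$$
The maximizer is unique by strict concavity. Uniqueness and compactness make $\Phi$ continuous.

Choose $h>0$ with $h\|A_Q\|<\log2$ for all $Q\in\mathcal Q$. Consider the maps
$$\Theta_s(Q,\mathcal N):=\big((1-s)Q+s\,\Phi(Q,\mathcal N),\;e^{shA_Q}\mathcal N\big),\qquad0\le s\le1,$$
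of $\mathcal Q\times\mathrm{Gr}(m,q)$ into itself. They form a homotopy from the identity to $\Theta_1$. Since $\mathcal Q$ is homeomorphic to a closed ball, the product is triangulable and has the Euler characteristic of $\mathrm{Gr}(m,q)$. By (F2) and (F3), $\Theta_1$ has a fixed point $(Q,\mathcal N)$.

The subspace $\mathcal N$ is invariant under $e^{hA_Q}$. By the choice of $h$, the matrix $hA_Q$ is the convergent logarithmic series in $e^{hA_Q}-I$. Hence $\mathcal N$ is $A_Q$-invariant.

Write $\Psi=\Psi_{Q,\mathcal N}$. For $S\in\mathcal Q$ and $0<t\le1$, the identity $\Phi(Q,\mathcal N)=Q$ and concavity give
$$\Psi(Q)\ge(1-t)\Psi(Q)+t\Psi(S)-t^2\|S-Q\|_F^2.$$
Rearranging, dividing by $t$ and letting $t\to0$ shows that $\Psi(S)\le\Psi(Q)$. For $S\in\mathcal Q_0$, monotonicity, homogeneity and (11) now yield
$$\sqrt{1-\varepsilon}\,\Psi(S)\le\Psi\big((1-\varepsilon)S+\varepsilon\delta I\big)\le\kappa^2-1.\qquad∎$$

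### 4.3 The Subsystem Constraints

Fix $\lambda$, $Q$ and $\mathcal N$ as in Proposition 2. With $y$ ranging over measurable functions satisfying $|y(t)|\le1$, define
$$\mathcal O:=\Big\{\int_0^\infty e^{A_2^Tt}C^Ty(t)\,dt\Big\},\qquad \mathcal C:=\Big\{\kappa\int_0^\infty e^{A_2t}C^Ty(t)\,dt\Big\}.$$
Let $W_i$ and $C_i$ be the block rows of $W$ and $C$, and let $Q_i$ be the diagonal blocks of $Q$. Put
$$\mathcal Y_i:=\mathcal Z_i+W_i\mathcal O,\qquad\mathcal Y:=\prod_i\mathcal Y_i.$$
All of these sets are compact, convex and symmetric.

**Proposition 3 (Product Enclosure).**

1. *If $w$ is a trajectory of (6) in $\mathcal Z$ on $[0,\infty)$ and $z:=LEw$, then $z(t)\in\mathcal C$ and $w(t)-Wz(t)\in\mathcal Y$ for all $t$.*
2. *The set $\mathcal C$ is invariant under $\dot z=A_2z-C^TQ^{1/2}\omega$ for every measurable $\omega$ with values in $\mathcal Y$.*
3. *$\mathcal Y+W\mathcal C\subseteq\lambda\mathcal Z$.*

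*Proof.* We first show that $\mathcal O\subseteq\mathcal C$. Given $y$, extend it by zero to negative times and set
$$\hat z(t):=\int_0^\infty e^{A_2^Ts}C^Ty(t+s)\,ds\in\mathcal O,\qquad t\in\mathbb R.$$
Differentiating and using (9) gives
$$\dot{\hat z}=-A_2^T\hat z-C^Ty=A_2\hat z+C^T(C\hat z-y).\tag{13}$$
By Lemma 3, $|C\hat z-y|\le2m+1=\kappa$. Since $\hat z$ is bounded on $\mathbb R$ and $A_2$ is Hurwitz,
$$\hat z(0)=\int_0^\infty e^{A_2s}C^T(C\hat z-y)(-s)\,ds\in\mathcal C.$$

1) Take $y=Q^{1/2}w$, so that $|y|\le1$. By (10), $\dot z=-A_2^Tz-C^Ty$. By (13), $z-\hat z$ is then a bounded solution of $\dot e=-A_2^Te$ on $[0,\infty)$. It must vanish, because every eigenvalue of $-A_2^T$ has positive real part. Hence $z(t)\in\mathcal O\subseteq\mathcal C$, and $w(t)-Wz(t)\in\mathcal Y$.

2) Let $\theta_i:=\max_{w_i\in\mathcal Z_i}|Q_i^{1/2}w_i|$. Because $\mathcal Z$ is a product and $Q\in\mathcal Q_0$, we have $\sum_i\theta_i^2\le1$. For $\omega\in\mathcal Y$,
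$$|Q_i^{1/2}\omega_i|\le\theta_i+\int_0^\infty\|C_ie^{A_2^Tt}C^T\|_F\,dt.$$
Take the Euclidean norm over $i$. Minkowski's inequality and Lemma 3 give $|Q^{1/2}\omega|\le1+2m=\kappa$. Now
$$z(t)=e^{A_2t}z(0)-\int_0^te^{A_2s}C^TQ^{1/2}\omega(t-s)\,ds.$$
If $z(0)\in\mathcal C$, the first term is an integral over $[t,\infty)$ of the form that defines $\mathcal C$. The second is such an integral over $[0,t]$. Their sum lies in $\mathcal C$.

3) The set $\mathcal Z$ is an intersection of slabs $\{w:|a^Tw|\le1\}$ with each $a$ supported in one block. For such $a$ we have $aa^T\in\mathcal Q_0$. By (12), the maximum of $a^Tw$ over $\mathcal Y+W\mathcal C$ is at most
$$1+\int_0^\infty\Big(|a^TWe^{A_2^Tt}C^T|+\kappa\,|a^TWe^{A_2t}C^T|\Big)dt=1+\Psi_{Q,\mathcal N}(aa^T)\le\lambda.\qquad∎$$

### 4.4 Guarantees for the Decentralized Kernel

**Theorem 1 (ETUC Splits).** *Let $(A,B)$ be stabilizable with $\operatorname{rank}B=p$, and let $\mathcal K$ be a symmetric body. Suppose that $1\le m\le n-p$ and that $m(n-p-m)$ is even. For every $\lambda>(2m+1)^2$ there is $r>0$, depending on $A,B,\mathcal K,m$ and $\lambda$, with the following property. If $\mathcal U=\mathbb R^p$, or $\mathcal U$ is a symmetric body containing $r\mathcal B$, then some ETUC split of order $m$ satisfies*
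$$\mathcal D\subseteq\operatorname{Viab}(\mathcal K,\mathcal U)\subseteq\lambda\mathcal D.\tag{14}$$

*Proof.* Use Case I. Let $T_2:=W$, and let the columns of $T_1$ be a basis of $\ker LE$. Since $LEW=I$, the matrix $T$ is nonsingular and $z_2=LEx$.

By (10), $E(AW-WA_2)=0$. Since $\ker E=\operatorname{im}B$, equation (4) has a solution $F$. Using (10) again,
$$B_2=LEB=0,\qquad\Delta=LGT_1=-C^TQ^{1/2}T_1.$$

Choose $r$ with $2F\mathcal C\subseteq(\lambda-1)r\mathcal B$, and set
$$\mathcal K_1:=\{z_1:T_1z_1\in\lambda^{-1}\mathcal Y\},\qquad\mathcal K_2:=\lambda^{-1}\mathcal C,\qquad\mathcal U_1:=\lambda^{-1}(\mathcal U+F\mathcal C).$$
The first inclusion in (3) follows from Proposition 3(3), and the second from the choice of $r$. Proposition 3(2) gives $\mathcal I=\mathcal K_2$.

Let $(x,u)$ be a trajectory that respects the constraints for all time. By Proposition 3(1),
$$z_2(t)\in\mathcal C,\qquad T_1z_1(t)\in\mathcal Y,\qquad v(t)=u(t)-Fz_2(t)\in\mathcal U+F\mathcal C.$$
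Thus $(z_1,v)/\lambda$ is a trajectory of the upper subsystem in $\mathcal K_1\times\mathcal U_1$. Hence $z_1(0)\in\lambda\mathcal V$ and $z_2(0)\in\lambda\mathcal I$. Lemma 1 gives the other inclusion. ∎

**Theorem 2 (Arbitrary Input Bounds).** *Let $(A,B)$ be stabilizable, and let $\mathcal K$ and $\mathcal U$ be symmetric bodies. Suppose that $1\le m<n$ and that $m(n-m)$ is even. For every $\lambda>(2m+1)^2$, some split of order $m$, not necessarily ETUC, satisfies (14).*

*Proof.* Use Case II. Let $T_2:=W_1$ and $F:=W_2$, and let the columns of $T_1$ be a basis of $\ker L$. Since $LT_2=I$, the matrix $T$ is nonsingular and $z_2=Lx$. The first identity in (10) is (4).

Put $\omega:=w-Wz_2=(T_1z_1,v)$. Since $LE\omega=0$, equation (10) gives
$$\dot z_2=LGw=A_2z_2-C^TQ^{1/2}\omega.$$
Set
$$\mathcal K_1:=\{z_1:T_1z_1\in\lambda^{-1}\mathcal Y_1\},\qquad\mathcal K_2:=\lambda^{-1}\mathcal C,\qquad\mathcal U_1:=\lambda^{-1}\mathcal Y_2.$$
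Proposition 3(3) gives (3), and Proposition 3(2) gives $\mathcal I=\mathcal K_2$.

Along a trajectory that respects the constraints, Proposition 3(1) gives $z_2(t)\in\mathcal C$ and $\omega(t)\in\mathcal Y$. As before, $z_1(0)\in\lambda\mathcal V$ and $z_2(0)\in\lambda\mathcal I$. Lemma 1 completes the proof. ∎

**Remark 1 (A Version Without the Fixed Point).** Proposition 3 uses only (12), $Q\in\mathcal Q_0$, $Q\succ0$ and the invariance of $\mathcal N$. Suppose $\mathcal Z$ is defined by $\nu$ inequalities $w^TS_jw\le1$ with block-diagonal $S_j\succeq0$. Take $Q=\nu^{-1}\sum_jS_j$ and any $m$-dimensional $A_Q$-invariant subspace. Every $S\in\mathcal Q_0$ satisfies $S\preceq\nu Q$, so (12) holds with
$$\lambda=1+\sqrt\nu\,(\kappa^2-1).$$
This transformation needs one Riccati equation and one ordered Schur decomposition. For an ellipsoidal $\mathcal K$ in Theorem 1, it achieves $\lambda=(2m+1)^2$ itself.

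## 5 Examples and Sharpness

### 5.1 A System with Widely Separated Time Scales

Let $\rho>2m+1$ and $\mu_j:=\rho^{2j}$. Consider the controllable system
$$\dot\xi_j=\mu_j(\xi_j-\eta_1)\quad(1\le j\le m),\qquad\dot\eta=u\in\mathbb R^{n-m},\qquad\mathcal K=[-1,1]^n.\tag{15}$$
Write $\mu:=(\mu_1,\dots,\mu_m)^T$ and $M:=\operatorname{diag}(\mu)$. For $f\in\mathbb R^m$ define
$$\alpha(f):=1+\int_0^\infty|f^Te^{-Mt}\mu|\,dt,\qquad\beta(f):=1+\int_0^\infty|f^Te^{(M-\mu f^T)t}\mu|\,dt.$$
As the proof of Theorem 3 shows, $\alpha$ measures how large the upper state can be on the true kernel. The factor $\beta$ measures its amplification when it is treated as a disturbance.

**Lemma 4.** *Let $\varepsilon:=2m/(\rho-1)$. If $M-\mu f^T$ is Hurwitz, then*
$$\alpha(f)\,\beta(f)\ge\frac{1-\varepsilon}{1+\varepsilon}\,(2m+1)^2.$$

*Proof.* See the Appendix. ∎

**Theorem 3 (Sharpness).** *Let $n>m\ge1$ and $\lambda_0<(2m+1)^2$. There are $\rho$ and $r$ such that every ETUC split of order $m$ of system (15) has loss greater than $\lambda_0$. This holds for $\mathcal U=\mathbb R^{n-m}$ and for every symmetric body $\mathcal U\supseteq r\mathcal B$.*

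*Proof.* Choose $\rho$ large and $\theta\in(0,1)$ so that $\theta\frac{1-\varepsilon}{1+\varepsilon}\kappa^2>\lambda_0$. The set
$$\mathcal X:=\bigcup_{r>0}\operatorname{Viab}(\mathcal K,r\mathcal B)$$
is an increasing union of symmetric convex sets. It is bounded, and it has nonempty interior by controllability. Thus $\theta\mathcal X$ lies in a polytope with vertices in $\mathcal X$. We can therefore fix $r$ with $\theta\mathcal X\subseteq\operatorname{Viab}(\mathcal K,r\mathcal B)$.

Consider an ETUC split with $\operatorname{Viab}(\mathcal K,\mathcal U)\subseteq x_0+\lambda\mathcal D$. Since $B_2=0$, the lower state is an invertible linear function of $\xi$. Changes of basis within the subsystems do not alter $\mathcal D$, so we may assume that $z_2=\xi$ and $z_1=\eta-P\xi$ for some matrix $P$.

Let $f^T$ be the first row of $P$, and let $\zeta:=\eta_1-f^T\xi$. The lower subsystem is
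$$\dot\xi=A_2\xi-\mu\zeta,\qquad A_2=M-\mu f^T.$$

Every Lipschitz function $\eta_1:[0,\infty)\to[-1,1]$ gives a trajectory in $\mathcal K$ with bounded input. Indeed, set the other entries of $\eta$ to zero and take
$$\xi(t)=\int_0^\infty e^{-Ms}\mu\,\eta_1(t+s)\,ds.$$
For this trajectory,
$$\zeta(0)=\eta_1(0)-\int_0^\infty f^Te^{-Ms}\mu\,\eta_1(s)\,ds.$$
Take $\eta_1(0)=1$ and approximate $-\operatorname{sign}(f^Te^{-Ms}\mu)$ for $s>0$. This shows that $\sup_{\mathcal X}\zeta\ge\alpha(f)$.

Apply (5) with $c^Tx=\xi_j$, for each $j$, at a viable point with $\zeta\ne0$. It follows that $e^{A_2t}\mu$ is integrable. Since $(A_2,\mu)$ is controllable, $A_2$ is Hurwitz.

Finally, apply (5) with $c^Tx=\eta_1$. It gives $|\zeta|\,\beta(f)\le\lambda$ on $\theta\mathcal X$. By Lemma 4,
$$\lambda\ge\theta\,\alpha(f)\beta(f)\ge\theta\,\frac{1-\varepsilon}{1+\varepsilon}\,\kappa^2>\lambda_0.\qquad∎$$

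System (15) has $p=n-m$, so it meets the parity condition of Theorem 1.

**Corollary 1 (Exact Worst-Case Loss).** *Fix $m\ge1$. Over all systems and state constraints satisfying the hypotheses of Theorem 1, with $\mathcal U=\mathbb R^p$, the supremum of the infimal loss of ETUC splits of order $m$ equals $(2m+1)^2$.*

### 5.2 A Jordan Chain of Arbitrary Length

Theorem 3 concerns ETUC splits. The next example applies to all splits, however large $n$ is compared with $m$.

Let the state space consist of the functions $\varphi(t)=P(t)e^{-t}$, where $P$ is a real polynomial of degree less than $n$. Take
$$A\varphi=\varphi',\qquad B=0,\qquad\mathcal K=\{\varphi:|\varphi(t)|\le1\text{ for all }t\ge0\}.$$
The system is asymptotically stable. Its flow is translation in $t$, so its kernel is $\mathcal K$.

**Proposition 4 (Linear Lower Bound).** *For $n>m\ge1$, every split of order $m$ of this system has loss at least $\pi m/\sqrt8$, which exceeds $m$.*

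*Proof.* See the Appendix. ∎

### 5.3 Comparison With the Modified Riccati Transformation

Take the double integrator $\dot x_1=x_2$, $\dot x_2=u$ with $\mathcal K=\mathcal B$ and $\mathcal U=\mathbb R$. Without feedback, every split has infinite loss. The weight $Q=I$ gives $X=1$, $z_2=x_1$, $z_1=x_1+x_2$ and $u=v+z_2$, so that
$$\dot z_1=z_1+v,\qquad\dot z_2=-z_2+z_1.$$
With $\mathcal K_1=\mathcal K_2=[-1/\sqrt5,1/\sqrt5]$ and $\mathcal U_1=\mathbb R$, the loss is at most $\sqrt{10}$.

The cart with two inverted pendulums in [1, Section 5.1] is controllable and has $n=4$. The lower subsystem obtained there has an eigenvalue near $+0.54$ that the coupling excites. That split is useful over the three-second horizon considered in [1], but its infinite-horizon decentralized kernel is empty. For the same state and input constraints, Theorem 2 gives a split into two planar subsystems satisfying (14) for any $\lambda>25$.

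## 6 Conclusions and Future Work

For stabilizable LTI systems with symmetric convex constraints, and under the stated dimension and parity conditions, the infinite-horizon cost of splitting off $m$ states is bounded in terms of $m$ alone. With feedback and a sufficiently large input set, the exact worst-case cost of the ETUC structure is $(2m+1)^2$. With arbitrary symmetric convex input bounds, and the input treated as a further disturbance, the worst-case cost lies between $\pi m/\sqrt8$ and $(2m+1)^2$.

Closing the latter gap is open. It is also open whether the ETUC constant improves when $n-p$ is much larger than $m$, since the extremal systems (15) have $n-p=m$. Proposition 2 is an existence result, and we do not have an efficient algorithm for its fixed point under general constraints. Finite horizons and nonconvex constraints, both treated in [1], are outside the scope of our proofs.

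## Appendix

*Proof of Proposition 1(3).* Take
$$\dot x_1=u,\qquad\dot x_2=-x_3+u,\qquad\dot x_3=x_2.$$
This system is controllable. Its kernel is $\mathcal B$, because $u=0$ preserves $|x|$.

Suppose that, along a sequence $\varepsilon\to0$, there are ETUC splits satisfying the hypothesis of Lemma 2 with a fixed $\lambda$. Let $\Pi$ be the projection onto $\operatorname{im}T_2$ along $\operatorname{im}T_1=\operatorname{im}B$. From (2) and (4),
$$T_2A_2=\Pi AT_2,\qquad T_2\Delta=\Pi AT_1,\qquad(I-\Pi)AT_2=-BF.$$
Let $b:=B/\sqrt2$. Lemma 2 gives
$$\|\Pi\|\le\lambda,\qquad\|(I-\Pi)A\Pi\|\le\sqrt2\,\lambda\varepsilon,\qquad\int_0^\infty|e_3^Te^{\Pi A\Pi t}\Pi Ab|\,dt\le\lambda.$$

Along a subsequence, $\Pi$ converges to a rank-two projection with $A$-invariant range. That range must be the $(x_2,x_3)$-plane, which contains $Ab=e_3/\sqrt2$. The integrand therefore converges pointwise to $|\cos t|/\sqrt2$. This contradicts Fatou's lemma. ∎

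*Proof of Lemma 4.* Put $A_2=M-\mu f^T$ and
$$g(s):=\frac{\det(sI-A_2)}{\det(sI-M)}=1-\sum_{i=1}^m\frac{f_i\mu_i}{\mu_i-s}.$$
For $s\ge0$,
$$g(-s)=1-\int_0^\infty e^{-st}f^Te^{-Mt}\mu\,dt,\qquad\frac1{g(s)}=1-\int_0^\infty e^{-st}f^Te^{A_2t}\mu\,dt.$$
The total variation of a Laplace transform on $[0,\infty]$ is at most the $L^1$ norm of the original function. Hence the variations of $g(-s)$ and $1/g(s)$ are at most $\alpha-1$ and $\beta-1$, respectively.

Set $\sigma_0=0$, $\sigma_j=\rho^{2j+1}$ for $0<j<m$, and $\sigma_m=\infty$. The numerator of $g$ is positive on $[0,\infty)$ because $A_2$ is Hurwitz. Since $\sigma_{j-1}<\mu_j<\sigma_j$, the values $g(\sigma_j)$ alternate in sign. Write $r_j:=|g(\sigma_j)|$, so that $r_m=1$, and let
$$V_\pm:=\sum_{j=1}^m|g(\pm\sigma_j)-g(\pm\sigma_{j-1})|.$$
Then
$$1+V_+=r_0+2\sum_{j=1}^mr_j,\qquad\beta\ge\frac1{r_0}+2\sum_{j=1}^m\frac1{r_j},\qquad\alpha\ge1+V_-.$$
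By Cauchy–Schwarz, $(1+V_+)\beta\ge(2m+1)^2$.

It remains to compare $V_-$ with $V_+$. The ratio $\mu_i/(\mu_i\mp\sigma_j)$ is within $1/(\rho-1)$ of $1$ if $i>j$, and within $1/(\rho-1)$ of $0$ if $i\le j$. With $\|f\|_1:=\sum_i|f_i|$, it follows that
$$|g(\pm\sigma_j)-g(\pm\sigma_{j-1})-f_j|\le\frac{2\|f\|_1}{\rho-1}.$$
Both $V_+$ and $V_-$ therefore lie between $(1-\varepsilon)\|f\|_1$ and $(1+\varepsilon)\|f\|_1$. Thus $\alpha\ge\frac{1-\varepsilon}{1+\varepsilon}(1+V_+)$. ∎

*Proof of Proposition 4.* We first find an element of $\mathcal K$ of degree $m$ with a large leading coefficient. Let $\psi(y):=H_{2m-1}(y)e^{-y^2/2}$, where $H_k$ is the Hermite polynomial with leading coefficient $2^k$. Then
$$\psi''=(y^2-4m+1)\psi,\qquad\psi(0)=0,\qquad|\psi'(0)|=(2m)!/m!.$$
The function $\psi'^2+(4m-1-y^2)\psi^2$ has derivative $-2y\psi^2\le0$ for $y\ge0$. It equals $\psi'^2$ at $0$ and at every critical point of $\psi'$. Since $\psi'$ vanishes at infinity, $|\psi'|\le|\psi'(0)|$.

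Consequently $\varphi(t):=\psi'(\sqrt{2t})/\psi'(0)$ lies in $\mathcal K$. Its polynomial factor has degree $m$, and its leading coefficient has modulus
$$\ell=\frac{2^{3m-1}\,m!}{(2m)!}\ge\frac1{\sqrt8}\Big(\frac{2e}m\Big)^m.$$
The inequality holds because $k!\,e^kk^{-k-1/2}$ is decreasing in $k$.

Now consider a split satisfying the hypothesis of Lemma 2. By (4), $\operatorname{im}T_2$ is $A$-invariant. The operator $A+I$ differentiates the polynomial factor, so $\operatorname{im}T_2$ consists of the functions of degree less than $m$.

Write $\varphi=T_1z_1+T_2z_2$. The function $T_1z_1$ has the same leading term as $\varphi$. Hence $\gamma:=(A+I)T_1z_1$ has degree $m-1$ and a leading coefficient of modulus $m\ell$. In particular $\gamma\in\operatorname{im}T_2$. Since
$$\gamma=T_1(A_1+I)z_1+T_2\Delta z_1,$$
we obtain $\gamma=T_2\Delta z_1$. Applying (5), with $c$ the evaluation at $0$, gives $\lambda\ge\int_0^\infty|\gamma(t)|\,dt$.

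To bound this integral, let $P$ be any real monic polynomial of degree $m-1$. The function
$$\Omega(z):=\tfrac m2(1-z^2)\,e^{-m-mz}\,z^{m-1}P\big(m+\tfrac m2(z+z^{-1})\big)$$
is entire, has real coefficients, and satisfies $\Omega(0)=(m/2e)^m$. The substitution $t=m(1+\cos\vartheta)$ and the mean value inequality give
$$\int_0^{2m}|P(t)|e^{-t}\,dt=\int_0^\pi|\Omega(e^{i\vartheta})|\,d\vartheta\ge\pi\Big(\frac m{2e}\Big)^m.$$
Therefore $\lambda\ge m\ell\,\pi\,(m/2e)^m\ge\pi m/\sqrt8$. ∎

## References

[1] S. Kaynama and M. Oishi, "A modified Riccati transformation for decentralized computation of the viability kernel under LTI dynamics," arXiv:1302.5990, 2013.

[2] S. Kaynama and M. Oishi, "Complexity reduction through a Schur-based decomposition for reachability analysis of linear time-invariant systems," *Int. J. Control*, vol. 84, 2011.

[3] J.-P. Aubin, *Viability Theory*. Birkhäuser, 1991.

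[4] I. M. Mitchell and C. J. Tomlin, "Overapproximating reachable sets by Hamilton–Jacobi projections," *J. Sci. Comput.*, vol. 19, 2003.

[5] M. Chen, S. L. Herbert, M. S. Vashishtha, S. Bansal, and C. J. Tomlin, "Decomposition of reachable sets and tubes for a class of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[6] P. Nilsson and N. Ozay, "Synthesis of separable controlled invariant sets for modular local control design," arXiv:1510.02990, 2015.

[7] B. Decardi-Nelson and J. Liu, "Computing control invariant sets of nonlinear systems: decomposition and distributed computing," arXiv:2205.05622, 2022.

[8] P. V. Kokotović, "A Riccati equation for block-diagonalization of ill-conditioned systems," *IEEE Trans. Autom. Control*, vol. 20, 1975.

[9] D. Q. Mayne, M. M. Seron, and S. V. Raković, "Robust model predictive control of constrained linear systems with bounded disturbances," *Automatica*, vol. 41, 2005.

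[10] H. Bart, I. Gohberg, and M. A. Kaashoek, *Minimal Factorization of Matrix and Operator Functions*. Birkhäuser, 1979.

[11] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Systems Control Lett.*, vol. 9, 1987.

[12] K. Glover, R. F. Curtain, and J. R. Partington, "Realisation and approximation of linear infinite-dimensional systems with error bounds," *SIAM J. Control Optim.*, vol. 26, 1988.

[13] M. I. Kadec and M. G. Snobar, "Some functionals over a compact Minkowski space," *Math. Notes*, vol. 10, 1971.

[14] D. R. Lewis, "Finite dimensional subspaces of $L_p$," *Studia Math.*, vol. 63, 1978.

[15] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*. Oxford University Press, 1995.

[16] A. Hatcher, *Algebraic Topology*. Cambridge University Press, 2002.

[17] J. W. Milnor and J. D. Stasheff, *Characteristic Classes*. Princeton University Press, 1974.
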